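\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\XC}{\mathcal{X}}
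\newcommand{\R}{\mathbb{R}}
\newcommand{\hout}{h_{\mathrm{inv,out}}}
\newcommand{\rinv}{r_{\mathrm{inv}}}

\begin{document}

\title{Affine systems on homogeneous spaces and a sharp bound for the outer invariance entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract. }For an affine system on a Lie group, the outer invariance entropy of a compact controlled invariant set is at most the sum $\sigma$ of the positive Lyapunov exponents. We ask whether this remains true on $G/H$ with $H$ connected and unipotent, where all bounded trajectories still have the same exponents $\lambda_1\geq\dots\geq\lambda_d$. It does not. For $\lambda_1>0$ we show that the optimal bound is the larger of $\sigma$ and $\sum_{i\geq2}\max\{\lambda_i,\lambda_1/2\}$ in two classes: strongly accessible systems with one positive exponent, and fully actuated systems with arbitrary exponents whose control range has an interior ball property. In every dimension $d\geq4$ there is a system with $\sigma=1$ for which the closure of a control set has entropy $(d-1)/2$.

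\section{Introduction}

The outer invariance entropy $\hout(K,Q)$ of Colonius and Kawan \cite{CK} is the exponential growth rate of the number of controls needed to hold the trajectories from a compact set $K$ close to a set $Q$, which in this paper is also compact. For linear systems on $\R^d$ it is at most the sum of the positive real parts of the eigenvalues, with equality if $K$ has positive measure. Da Silva extended this to linear \cite{DS1} and affine \cite{DS2} systems on Lie groups, where the eigenvalues are those of a derivation $\DC^*$. A discrete-time version appears in \cite{CCS}.

As a tool for the lower bound, \cite{DS2} uses the system induced on a homogeneous space $G/H$, for a particular closed connected subgroup $H$ whose Lie algebra $\fh$ acts on $\fg$ by nilpotent maps. We call such subgroups unipotent. For any unipotent $H$, all bounded trajectories of an induced system have the same Lyapunov exponents, namely the real parts $\lambda_1\geq\dots\geq\lambda_d$ of the eigenvalues of $\DC^*$ on $\fg/\fh$. It is therefore natural to ask whether the entropy on $G/H$ is still bounded by the sum of the positive ones and, if not, what takes the place of this sum. Assume $\lambda_1>0$ and put
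\begin{equation}
\label{sigma}
\sigma:=\sum_{i=1}^d\max\{\lambda_i,0\},\qquad \hat\sigma:=\sum_{i=2}^d\max\Bigl\{\lambda_i,\frac{\lambda_1}{2}\Bigr\}.
\end{equation}
We prove that every admissible pair satisfies
\begin{equation}
\label{main}
\hout(K,Q)\leq\max\{\sigma,\hat\sigma\}
\end{equation}
under either of the following hypotheses:
\begin{itemize}
\item[(A)] Exactly one $\lambda_i$ is positive, and the strong accessibility rank condition holds on $K$.
\item[(B)] The control vector fields span the tangent space at each point of $K$, and the control range is the sum of a compact convex set and a ball.
\end{itemize}
In both classes (\ref{main}) is optimal for every list of exponents that the class allows. When $\hat\sigma>\sigma$, a single system on a homogeneous space of a Heisenberg group realizes all values in $[\sigma,\hat\sigma]$. Thus, within these classes, the bound $\sigma$ survives up to dimension three and fails from dimension four on. We do not know whether (\ref{main}) holds without (A) or (B).

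The factor $1/2$ has a geometric origin. The initial states served by one control up to time $\tau$ form a thin slab, and on $G/H$ the direction of the slab depends on the control. A slab of thickness $\rme^{-\lambda_1\tau}$ that is forced to be tangent to a curved hypersurface covers only a piece of diameter $\rme^{-\lambda_1\tau/2}$.

For nonlinear systems the earlier upper bounds are of two kinds. Those valid for all admissible pairs \cite{CK}, \cite{Ka1} multiply an expansion rate by the box dimension of $K$, and give at best $d\lambda_1$ when $K$ has interior points. Those given by sums of positive Lyapunov exponents, due to Kawan \cite{Ka2} and to Da Silva and Kawan \cite{DK}, require $K$ to lie inside a control set. Corollary \ref{controlset} shows that they do not extend to its closure, even for the outer entropy and with no zero exponent. Yao \cite{Yao} recently obtained positive \emph{strict} invariance entropy without expansion, but the outer entropy of that example is zero. We know of no earlier example in which the outer entropy exceeds the sum of the positive exponents of every trajectory.

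Section 2 recalls the definitions and proves a lemma on upper envelopes. In Section 3 we lift bounded trajectories from $G/H$ to $G$ and reduce the estimate to a covering problem. Section 4 solves this problem under (A) and under (B), and then constructs the extremal systems.

\section{Preliminaries}

This section fixes the terminology. A general reference for control systems and control sets is \cite{CKl}.

\subsection{Control Systems and Outer Invariance Entropy}

We consider analytic systems
$$\dot x(t)=f(x(t))+\sum_{j=1}^mu_j(t)f_j(x(t)),\qquad u\in\UC,$$
on a manifold $M$. Here $\UC$ consists of the measurable functions with values in the {\bf control range} $\Omega\subset\R^m$, a compact convex set with $0\in\inner\Omega$. Solutions are written $\Phi(t,x,u)=\Phi_{t,u}(x)$, and $\Theta_tu:=u(t+\cdot)$. We say that $\Omega$ has the {\bf interior ball property} if $\Omega=\Omega_0+\{|v|\leq r\}$ with $\Omega_0$ compact and convex and $r>0$.

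The {\bf strong accessibility rank condition} holds at $p$ if the ideal generated by $f_1,\dots,f_m$ in the Lie algebra generated by $f,f_1,\dots,f_m$ spans $T_pM$. By Sussmann and Jurdjevic \cite{SJ}, the set $\Phi(T,p,\UC)$ then has nonempty interior for every $T>0$.

A pair $(K,Q)$ of nonempty compact sets is {\bf admissible} if every $p\in K$ has a control $u$ with $\Phi(\R^+,p,u)\subset Q$. We call $Q$ {\bf controlled invariant} if $(Q,Q)$ is admissible. Let $\rinv(\tau,\varepsilon,K,Q)$ be the least number of controls such that each point of $K$ is kept in the $\varepsilon$-neighborhood $N_\varepsilon(Q)$ during $[0,\tau]$ by one of them. Then
$$\hout(K,Q):=\lim_{\varepsilon\searrow0}\limsup_{\tau\to\infty}\frac1\tau\ln\rinv(\tau,\varepsilon,K,Q).$$
This number does not depend on the metric. For a finite union of sets $K$ it is the maximum of the individual values.

\subsection{Upper Envelopes}

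The next lemma is a version of the argument of Dudley \cite{Du} and Bronshtein and Ivanov \cite{BI} on the approximation of convex bodies by polytopes.

\begin{lemma}
\label{envelope}
Let $W\subset\R^k$ be a ball of radius at most $1$. Let $(P_\alpha)$ be a uniformly bounded family of $C^2$ functions on $W$ whose gradients and Hessians have norm at most $A$, and put $P=\sup_\alpha P_\alpha$. For $0<\eta\leq1$, the pairs $(y,\alpha)$ with $P_\alpha(y)\geq P(y)-\eta^2$ can be divided into at most $C(A,k)\eta^{-k}$ classes, so that any two pairs $(y,\alpha)$, $(y',\alpha')$ of one class satisfy
$$|y-y'|\leq3\eta\quad\mbox{ and }\quad P_{\alpha'}(y)\geq P(y)-3\eta^2.$$
\end{lemma}

\begin{proof}
Center $W$ at $0$ and add $A|y|^2/2$ to all the functions, which makes them convex. The points $y+\xi$, where $\xi=\nabla P_\alpha(y)$, have norm at most $1+2A$. Classify the pairs by the cube containing $y+\xi$ in a grid of cubes of diameter $\eta$. For two pairs of one class, convexity gives
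$$P_{\alpha'}(y)\geq P(y')-\eta^2+\langle\xi',y-y'\rangle,\qquad P(y')\geq P(y)-\eta^2-\langle\xi,y-y'\rangle.$$
With $S=\langle\xi-\xi',y-y'\rangle$ we obtain $0\geq P_{\alpha'}(y)-P(y)\geq-2\eta^2-S$. On the other hand, $|y-y'|^2+|\xi-\xi'|^2+2S\leq\eta^2$. Hence $-2\eta^2\leq S\leq\eta^2/4$ and $|y-y'|^2\leq5\eta^2$, and both claims follow.
\end{proof}

\section{Affine Systems on Homogeneous Spaces}

On $G$ the upper bound of \cite{DS2} comes from a left invariant metric. In general $G/H$ has no invariant metric, and this section provides a substitute.

\subsection{The Induced System}

Let $G$ be a connected Lie group with Lie algebra $\fg$. An {\bf affine system} on $G$ has right invariant control vector fields and a drift $F=\XC^*+Y$, where $Y$ is right invariant and the flow $\psi_t$ of $\XC^*$ consists of automorphisms. The derivation $\DC^*$ is defined by $(d\psi_t)_e=\rme^{t\DC^*}$. By \cite[Section 3]{DS2}, the solutions $\phi(t,g,u)$ satisfy
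\begin{equation}
\label{product}
\phi(t,gg',u)=\phi(t,g,u)\,\psi_t(g').
\end{equation}

Let $H$ be a closed connected subgroup whose Lie algebra $\fh$ is $\DC^*$-invariant, let $\pi:G\to M=G/H$ be the projection, and put $o=\pi(e)$. The system projects to the {\bf induced affine system} on $M$ (see \cite{Jo}, \cite{DS2}), with solutions $\Phi(t,\pi(g),u)=\pi(\phi(t,g,u))$. The flow $\psi_t$ projects to a flow $\Psi_t$. All these objects are analytic. We write $g\cdot p$ for the action of $G$ on $M$.

\begin{definition}
The subgroup $H$ is {\bf unipotent} if $\ad(X):\fg\to\fg$ is nilpotent for every $X\in\fh$.
\end{definition}

Examples are the trivial subgroup, the subgroup $N$ of \cite[Section 4.2]{DS2}, and every closed connected subgroup of a nilpotent group. From now on $H$ is unipotent and $d=\dim M$. The numbers $\lambda_1\geq\dots\geq\lambda_d$ are the real parts of the eigenvalues of $\DC^*$ on $\fg/\fh$, repeated according to multiplicity.

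\subsection{Lifting Bounded Trajectories}

\begin{proposition}
\label{lift}
For each compact $Q\subset M$ there are a compact set $G_Q\subset G$ and $N>0$ with the following property. If $\Phi(\R^+,p,u)\subset Q$, then some $g\in G_Q\cap\pi^{-1}(p)$ satisfies
$$\phi(t,g,u)=c(t)\exp h(t),\qquad c(t)\in G_Q,\quad h(t)\in\fh,\quad|h(t)|\leq N(1+t)^N$$
for all $t\geq0$. In particular, $\|\Ad(\phi(t,g,u))\|$ is bounded by a polynomial in $t$ that does not depend on $(p,u)$.
\end{proposition}

\begin{proof}
The algebra $\fh$ is nilpotent. Hence its Campbell--Hausdorff product $*$ is polynomial and $\exp:(\fh,*)\to H$ is a covering homomorphism. Take a compact subset of $G$ whose projection contains $Q$, and choose in it a point $c_n$ over $\Phi(n,p,u)$ for each integer $n\geq0$. Then
$$\phi(1,c_n,\Theta_nu)=c_{n+1}\exp b_n,$$
where $b_n$ can be taken in a bounded subset of $\fh$ that does not depend on $n,p,u$. Let $A=\rme^{\DC^*}|_{\fh}$. By (\ref{product}), any solution of
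\begin{equation}
\label{recursion}
h_{n+1}=b_n*Ah_n,\qquad n\geq0,
\end{equation}
gives $\phi(n+s,c_0\exp h_0,u)=\phi(s,c_n,\Theta_nu)\exp(\rme^{s\DC^*}h_n)$ for $0\leq s\leq1$. So it suffices to solve (\ref{recursion}) with a uniform polynomial bound.

We do this for any automorphism $A$ of any nilpotent Lie algebra $\fh$, by induction on the dimension. Let $\fz$ be the center. Take a polynomially bounded solution in $\fh/\fz$ and lift it to $h_n'\in\fh$ by a linear section. Then $w_n:=(b_n*Ah_n')-h_{n+1}'$ lies in $\fz$ and is polynomially bounded. For $z_n\in\fz$, the sequence $h_n'+z_n$ solves (\ref{recursion}) exactly when $z_{n+1}=Az_n+w_n$. Write $w_n=w_n^++w_n^-$ according to the eigenvalues of $A$ of modulus $>1$ and $\leq1$. Then
$$z_n=\sum_{0\leq j<n}A^{n-1-j}w_j^--\sum_{j\geq n}A^{n-1-j}w_j^+$$
is a polynomially bounded solution. The last assertion holds because $\Ad(\exp h)=\rme^{\ad(h)}$ is a polynomial in $h\in\fh$.
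\end{proof}

\begin{remark}
In the situation above, $\Phi_{t,u}(g\cdot q)=c(t)\exp h(t)\cdot\Psi_t(q)$ for all $q\in M$. Differentiating at $q=o$ shows that $(d\Phi_{t,u})_p$ is the map induced by $\rme^{t\DC^*}$ on $\fg/\fh$, up to factors which, together with their inverses, grow at most polynomially. So every bounded trajectory has the Lyapunov exponents $\lambda_1,\dots,\lambda_d$.
\end{remark}

\subsection{Reduction to a Covering Problem}

Fix an admissible pair $(K,Q)$ in $M$, and $\varepsilon>0$ such that $N_\varepsilon(Q)$ is relatively compact. For each $p\in K$ fix a control $u_p$ keeping $p$ in $Q$ and a lift $g_p$ as in Proposition \ref{lift}. Let $T>0$ be small. For $v\in L^\infty([0,T],\R^m)$, let $\Gamma_p(v)\in G$ be the point that $v$ steers to $\phi(T,g_p,u_p)$ in time $T$. By (\ref{product}),
$$\Gamma_p(v)=k_v^{-1}k_{u_p}g_p,\quad\mbox{ where }\quad k_v:=\psi_{-T}(\phi(T,e,v)).$$
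We call $\Gamma_p(v)$ a {\bf center} if $v$ takes values in $\Omega$. The centers lie in a compact set.

Choose $E_1,\dots,E_d\in\fg$ projecting to a basis of $\fg/\fh$, with $E_i$ in the sum of the generalized eigenspaces of $\DC^*$ for the eigenvalues of real part $\lambda_i$. Put $\iota(z)=\pi(\exp\sum_iz_iE_i)$ for $z\in\R^d$. The local inverse $\chi=(\chi_1,\dots,\chi_d)$ of $\iota$ is an analytic chart at $o$. For a fixed $\kappa>0$ and large $\tau$ define
$$\delta_i:=\rme^{-(\max\{\lambda_i,0\}+\kappa)\tau},\qquad B:=\prod_{i=1}^d[-\delta_i,\delta_i].$$
The {\bf tile} of a center $g$ is the set $g\cdot\iota(B)\subset M$.

\begin{proposition}
\label{tiles}
If $T$ is small enough, then for each $\kappa>0$ and all large $\tau$ the number $\rinv(\tau,\varepsilon,K,Q)$ is at most the number of tiles needed to cover $K$.
\end{proposition}

\begin{proof}
Let $g=\Gamma_p(v)$ be a center, and let $u$ equal $v$ on $[0,T]$ and $u_p$ afterwards. The trajectory $g(t)=\phi(t,g,u)$ stays within $O(T)$ of $g_p$ up to time $T$ and then coincides with $\phi(t,g_p,u_p)$. So for small $T$ we have $\pi(g(t))\in N_{\varepsilon/2}(Q)$ for all $t\geq0$, and $\Ad(g(t))$ has a uniform polynomial bound. By (\ref{product}),
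$$\Phi(t,g\cdot\iota(z),u)=\exp\Bigl(\Ad(g(t))\sum_iz_i\rme^{t\DC^*}E_i\Bigr)\cdot\pi(g(t)).$$
For $z\in B$ and $0\leq t\leq\tau$, the argument of $\exp$ has norm at most $\rme^{-\kappa\tau}$ times a fixed polynomial in $\tau$. Hence for large $\tau$ the control $u$ keeps the whole tile in $N_\varepsilon(Q)$ up to time $\tau$.
\end{proof}

If $\lambda_1\leq0$, the tile of $g_p$ contains a ball about $p$ of radius comparable to $\rme^{-\kappa\tau}$, so the entropy is zero. We therefore assume $\lambda_1>0$.

\section{Upper and Lower Bounds}

We now prove (\ref{main}) under (A) and under (B), and show that it cannot be improved. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the system and on $K,Q,\varepsilon,T,\kappa$, but not on $\tau$ or on the points considered. The time $\tau$ is always large.

\subsection{Upper Bound for One Positive Exponent}

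Here the tiles are thin neighborhoods of hypersurfaces. Accessibility lets us move each hypersurface to at least one side. We approximate their envelope on the opposite side and sweep inwards from it.

\begin{theorem}
\label{one}
Consider an induced affine system on $G/H$, with $H$ unipotent, for which exactly one $\lambda_i$ is positive. If $(K,Q)$ is admissible and the strong accessibility rank condition holds on $K$, then
$$\hout(K,Q)\leq\lambda_1\max\Bigl\{1,\frac{d-1}2\Bigr\}=\max\{\sigma,\hat\sigma\}.$$
\end{theorem}

\begin{proof}
Write $\delta=\delta_1$ and $\rho=\rme^{-2\kappa\tau}$. Note that $\delta_i=\rme^{-\kappa\tau}$ for $i\geq2$.

\emph{Step 1: moving a tile.} For $p\in K$ and a control $v_p\in\UC$ to be chosen, put
$$\gamma_p(s):=\Gamma_p((1-s)u_p+sv_p),\qquad\varphi_p(s):=\chi_1(\gamma_p(s)^{-1}\cdot p).$$
For $0\leq s\leq1$ the point $\gamma_p(s)$ is a center, and $\gamma_p(0)=g_p$. Cover $G_Q$ by finitely many analytic charts in which the vector fields extend holomorphically. For small $T$, Picard iteration in these charts extends $\gamma_p$ holomorphically to the complex disc $|s|<2$, with values within $O(T)$ of $g_p$, whatever $p$ and $v_p$ are. Fix $T$ so small that Proposition \ref{tiles} applies and that $\varphi_p$ is holomorphic with $|\varphi_p|\leq1$ on this disc. By Cauchy's estimates, each derivative of $\gamma_p$ on $[0,1]$ is bounded uniformly in $p$.

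Let $(g,k)$ belong to the compact closure of $\{(g_p,k_{u_p});\,p\in K\}$. Then $\pi(g)\in K$, so the set
$$\{k_v\cdot\pi(g);\,v\in\UC\}=\Psi_{-T}(\Phi(T,\pi(g),\UC))$$
has nonempty interior. Hence $\chi_1(g^{-1}k^{-1}k_v\cdot\pi(g))\neq0$ for some $v$. By continuity in $(g,k)$ and compactness, the $v_p$ can be chosen so that $|\varphi_p(1)|\geq c_0>0$ for all $p\in K$.

The Taylor coefficients of $\varphi_p$ at $0$ satisfy $|a_j|\leq2^{-j}$. Choose an integer $L\geq1$ with $2^{-L}\leq c_0/2$, and note that $L$ does not depend on $\kappa$. Then $\sum_{j\leq L}|a_j|\geq c_0/2$. The equivalence of norms on polynomials of degree at most $L$ gives $\max_{[0,\rho]}|\varphi_p|\geq c\rho^L-C\rho^{L+1}$. We can therefore choose $s_p\in[0,\rho]$ with
$$|\varphi_p(s_p)|\geq c\rho^L.$$

\emph{Step 2: localization.} Divide $K$ into at most $C\rho^{-(L+1)\dim G}$ sets, on each of which the $g_p$ have mutual distances at most $\rho^{L+1}$ and $\varphi_p(s_p)$ has constant sign. Let $K'$ be one of them. Replacing $E_1$ by $-E_1$ does not change the tiles, so we may take the sign positive. Fix $p_0\in K'$ and give a nearby point $q$ the coordinates $(x,y)=\chi(g_{p_0}^{-1}\cdot q)\in\R\times\R^{d-1}$.

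By the implicit function theorem there is a smooth function $V$ such that
$$\chi_1(a^{-1}\cdot\iota(x,y))=\theta(a,x,y)\,(x-V(a,y)),\qquad 1/2\leq\theta\leq2,$$
for $(a,x,y)$ in a fixed neighborhood of $(e,0,0)$ in $G\times\R^d$. For $p\in K'$ and $0\leq s\leq s_p$ put $V_{p,s}(y):=V(g_{p_0}^{-1}\gamma_p(s),y)$. Every $q=(x,y)\in K'$ has the following properties.
\begin{itemize}
\item[(i)] If $|x-V_{p,s}(y)|\leq\delta/2$, then $q$ lies in the tile of $\gamma_p(s)$. Indeed, the last $d-1$ coordinates of $\chi(\gamma_p(s)^{-1}\cdot q)$ are $O(\rho)$.
\item[(ii)] $V_{q,0}(y)=x$.
\item[(iii)] $V_{p,s_p}(y)<x$ for all $p\in K'$, since $\chi_1(\gamma_p(s_p)^{-1}\cdot q)\geq c\rho^L-C\rho^{L+1}>0$.
\end{itemize}

\emph{Step 3: sweeping.} Let $P=\sup_{p,s}V_{p,s}$ and $\eta_0=\sqrt{\delta/24}$. For each number $\eta=2^j\eta_0\leq1$ with $j\geq0$, take one representative of each class in Lemma \ref{envelope}. This gives a list of at most $C\eta^{-(d-1)}$ pairs $(p,s_0)$ such that, for every $y$, one of them satisfies $V_{p,s_0}(y)\geq P(y)-3\eta^2$.

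Let $q=(x,y)\in K'$. By (ii) we have $0\leq P(y)-x\leq C\rho$. Take the smallest $\eta$ with $P(y)-x\leq12\eta^2$, take the corresponding pair $(p,s_0)$ from the list, and set $\omega(s)=V_{p,s}(y)-x$. By (i), we need a parameter $s$ with $|\omega(s)|\leq\delta/2$. If $\eta=\eta_0$, then $s=s_0$ works.

If $\eta>\eta_0$, then $P(y)-x>3\eta^2$, so $\omega(s_0)>0$. By (iii), $\omega$ has a first zero $s_0+l$ in $(s_0,s_p)$. On $[s_0,s_0+l]$ we have $0\leq\omega\leq12\eta^2$. Fix an integer $n\geq2$ with $2\kappa n\geq\lambda_1+\kappa$, so that $l^n\leq\rho^n\leq\delta\leq24\eta^2$. On this interval the Taylor polynomial of degree $n-1$ approximates $\omega$ within $Cl^n$, and its derivative approximates $\omega'$ within $Cl^{n-1}$. Markov's inequality for polynomials therefore gives
$$|\omega'|\leq C\eta^2/l\quad\mbox{ on }[s_0,s_0+l].$$
With $\vartheta=c\delta/\eta^2\leq1/2$, it follows that $s=s_0+l'$ works whenever $(1-\vartheta)l\leq l'\leq l$. If $l\leq c\delta$, then $l'=0$ works, because $\omega'$ is bounded. So it is enough to use $l'=0$ and those numbers $l'=\rho(1-\vartheta)^j$, $j\geq0$, that lie in $[c\delta/2,\,s_p-s_0]$. These are at most $C\tau\eta^2/\delta$ values, and they depend only on $\eta$ and $(p,s_0)$.

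Summing over the $O(\tau)$ values of $\eta$, we cover $K'$ by at most
$$C\tau\sum_\eta\eta^{3-d}\delta^{-1}\leq C\tau^2\delta^{-\max\{1,(d-1)/2\}}$$
tiles. By Proposition \ref{tiles},
$$\limsup_{\tau\to\infty}\frac1\tau\ln\rinv(\tau,\varepsilon,K,Q)\leq(\lambda_1+\kappa)\max\Bigl\{1,\frac{d-1}2\Bigr\}+2\kappa(L+1)\dim G.$$
Now let $\kappa\to0$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Upper Bound for Arbitrary Exponents}

With several positive exponents we need to move the tiles in several directions. Under (B), each point of $K$ touches a ball filled smoothly by projected centers. The next lemma is a parametrized relative of the interior sphere property of attainable sets, for which see Cannarsa and Frankowska \cite{CF}. After dividing $K$ into finitely many compact pieces, we assume that $K$ lies in a chart, which we identify with an open subset of $\R^d$.

\begin{lemma}
\label{section}
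Assume (B), and let $T$ be small. There are $r_0,A_0>0$ and, for each $p\in K$, a unit vector $\nu_p$ and a smooth map $\Sigma_p:\{|w-p|<r_0\}\to G$ such that $\pi(\Sigma_p(w))=w$ and
$$\Sigma_p(w)\mbox{ is a center whenever }\langle\nu_p,w-p\rangle\leq-A_0|w-p|^2.$$
The maps $\Sigma_p$ take values in a fixed compact set, and their derivatives of each order are bounded uniformly in $p$.
\end{lemma}

\begin{proof}
Using the nearest point projection onto $\Omega_0$, write $u_p=u^0+r\omega$ with $u^0(t)\in\Omega_0$ and $|\omega(t)|\leq1$. Let $\bar\omega$ and $S$ be the means of $\omega$ and $\omega\omega^{\top}$ over $[0,T]$. Let $n$ be a unit eigenvector for the largest eigenvalue of $S$, with the sign chosen so that $\langle n,\bar\omega\rangle\leq0$. Since $S\geq0$ has trace at most $1$, we have $S\leq1/2$ on $n^\perp$. For small $\xi=\xi'+sn$, with $\xi'\perp n$, define
$$v_\xi:=u^0+r\Bigl((1-s)\frac{\omega+\xi'}{\sqrt{1+2\langle\omega,\xi'\rangle+|\xi'|^2}}+sn\Bigr).$$
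The fraction has norm at most $1$, so $v_\xi$ takes values in $\Omega$ when $s\geq0$. Also $v_0=u_p$, and $\xi\mapsto v_\xi\in L^\infty$ is smooth with uniform bounds. The mean over $[0,T]$ of its derivative at $0$ is the linear map
$$J\xi=r\bigl((I-S)\xi'+s(n-\bar\omega)\bigr).$$
This map is block triangular, with diagonal blocks at least $r/2$ and $r$ and with off-diagonal block of norm at most $r$. So $\|J^{-1}\|$ is bounded independently of $p$ and $T$.

By the variational equation, the derivative of $\xi\mapsto\pi(\Gamma_p(v_\xi))$ at $0$ is
$$\xi\mapsto-T\sum_{j=1}^m(J\xi)_jf_j(p)+O(T^2|\xi|).$$
The $f_j(p)$ span $\R^d$ for all $p$ in the compact set $K$. Hence, for a fixed small $T$, this derivative is surjective with singular values bounded below uniformly in $p$. Let $\Xi$ be the orthogonal complement of its kernel. The inverse function theorem gives a local inverse $w\mapsto\xi(w)\in\Xi$, with uniform radius and uniform bounds. Put $\Sigma_p(w)=\Gamma_p(v_{\xi(w)})$.

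Let $n'$ be the normalized projection of $n$ onto $\Xi$, or any unit vector of $\Xi$ if this projection is zero. Then $\Sigma_p(w)$ is a center when $\langle\xi(w),n'\rangle\geq0$. This function of $w$ vanishes at $p$, has gradient of norm at least $c$ there, and has bounded Hessian. It remains to take $\nu_p$ opposite to that gradient.
\end{proof}

\begin{theorem}
\label{several}
Consider an induced affine system on $G/H$, with $H$ unipotent and $\lambda_1>0$, whose control range has the interior ball property. If $(K,Q)$ is admissible and $f_1(p),\dots,f_m(p)$ span $T_pM$ for all $p\in K$, then
$$\hout(K,Q)\leq\max\{\sigma,\hat\sigma\}.$$
\end{theorem}

\begin{proof}
\emph{Step 1: coordinates.} Divide $K$ into finitely many sets on which $\nu_p$ is nearly constant, and consider one of them. After a rotation we write $w=(x,y)\in\R\times\R^{d-1}$ and $p=(x_p,y_p)$, with $\nu_p$ a positive multiple of $(1,-\zeta_p)$ and $|\zeta_p|\leq1$. For large $A$ and after decreasing $r_0$, the point $\Sigma_p(w)$ is a center whenever
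$$\Delta_p(w):=x_p-x+\langle\zeta_p,y-y_p\rangle-A|y-y_p|^2\geq0.$$
Indeed, if $t=x_p-x+\langle\zeta_p,y-y_p\rangle\geq A|y-y_p|^2$, then $\langle\nu_p,w-p\rangle\leq-t/\sqrt2$ and $|w-p|^2\leq t(2t+3/A)$.

The map $(w,z)\mapsto\Sigma_p(w)\cdot\iota(z)$ equals $w$ at $z=0$, and its derivative in $z$ is uniformly invertible. So for $|q-p|$ and $|z|$ below a fixed constant, the equation
$$\Sigma_p(w)\cdot\iota(z)=q$$
has a solution $w=w_p(q,z)$ with $w_p(q,0)=q$ and uniform $C^2$ bounds. Moreover, $z\mapsto w_p(q,z)$ is injective with Jacobian of modulus at least $c$. Taylor's formula gives
\begin{equation}
\label{taylor}
\Delta_p(w_p(q,z))=\Delta_p(q)+\ell_p(z)+O(|z|^2+|z|\,|q-p|),
\end{equation}
where $\ell_p(z)=\sum_i\ell_{p,i}z_i$ and $c\leq\|\ell_p\|\leq C$. After another finite subdivision, our set has a small diameter, and (\ref{taylor}) applies to any two of its points $p,q$.

\emph{Step 2: the smallest scale.} Put $B_\eta:=B\cap[-\eta,\eta]^d$ and
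$$\theta_p(\eta):=\max_{B_\eta}\ell_p=\sum_i|\ell_{p,i}|\min\{\delta_i,\eta\}.$$
The function $\theta_p$ is nondecreasing, while $\theta_p(\eta)/\eta^2$ decreases from $\infty$ to $0$. Let $\eta_p$ be the smallest integer power of $2$ with $\theta_p(\eta_p)\leq\eta_p^2$. As $\delta_1$ is the smallest of the $\delta_i$, we have
$$\eta_p^2/4<\theta_p(\eta_p)\leq\eta_p^2,\qquad c\sqrt{\delta_1}\leq\eta_p\leq C\rme^{-\kappa\tau/2}.$$
So $\eta_p$ takes $O(\tau)$ values. It suffices to cover the set $K'$ on which it has a given value $\eta_0$.

\emph{Step 3: grouping the points.} For $p\in K'$ put
$$P_p(y):=x_p+\langle\zeta_p,y-y_p\rangle-(A+1)|y-y_p|^2,$$
and let $P=\sup_{p\in K'}P_p$. For $p,q\in K'$ we have $P(y_q)\geq x_q$ and
\begin{equation}
\label{depth}
\Delta_p(q)=P_p(y_q)-x_q+|y_q-y_p|^2.
\end{equation}
Let $\alpha\in(0,1/2)$ be a constant, to be fixed in Step 4. For each $q\in K'$ choose $q^*\in K'$ with $P_{q^*}(y_q)\geq P(y_q)-(\alpha\eta_0/10)^2$. The \emph{level} of $q$ is the smallest number $\eta=2^j\alpha\eta_0$, $j\geq0$, such that
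$$P(y_q)-x_q\leq4\eta^2\quad\mbox{ and }\quad|y_q-y_{q^*}|\leq2\eta.$$
All levels are at most $1$, since $K'$ has small diameter.

Apply Lemma \ref{envelope}, with parameter $\eta/10$, to the pairs $(y_q,q^*)$ with $q$ of level $\eta$. This divides these points $q$ into at most $C\eta^{-(d-1)}$ classes. In each class choose a point $q_1$, taking one with $|y_{q_1}-y_{q_1^*}|>\eta$ if there is one, and put $p=q_1^*$. Every $q$ in the class satisfies
$$|y_q-y_{q_1}|\leq0.3\,\eta\quad\mbox{ and }\quad0\leq P(y_q)-P_p(y_q)\leq0.03\,\eta^2.$$
By (\ref{depth}),
\begin{equation}
\label{near}
|y_q-y_p|\leq2.3\,\eta,\qquad|\Delta_p(q)|\leq10\eta^2,\qquad|q-p|\leq C\eta,
\end{equation}
with $C$ independent of $\alpha$. Furthermore,
\begin{equation}
\label{deep}
\Delta_p(q)\geq\eta^2/3\quad\mbox{ if }\eta>\alpha\eta_0.
\end{equation}
Indeed, if $|y_{q_1}-y_p|>\eta$, then $|y_q-y_p|\geq0.7\,\eta$. Otherwise the choice of $q_1$ and the minimality of the level give $P(y_q)-x_q>\eta^2$ throughout the class. In both cases (\ref{deep}) follows from (\ref{depth}).

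\emph{Step 4: each point lies in many tiles.} To a class with data $(p,\eta)$ we attach the region
$$R:=\{w;\ |w-p|<r_0,\ |y-y_p|\leq C_1\eta,\ 0\leq\Delta_p(w)\leq C_1\eta^2\},$$
where $C_1$ is a large constant. Then $\vol R\leq C\eta^{d+1}$, and $\Sigma_p(w)$ is a center for $w\in R$. We claim that every $q$ in the class satisfies
\begin{equation}
\label{many}
\vol\{w\in R;\ q\in\Sigma_p(w)\cdot\iota(\tfrac12B)\}\geq c\vol B_\eta.
\end{equation}
It is enough to find $Z\subset\frac12B$ with $\vol Z\geq c\vol B_\eta$ and $w_p(q,Z)\subset R$.

If $\eta=\alpha\eta_0$, take $Z=\{z\in\alpha B_{\eta_0};\ \ell_p(z)\geq\alpha\theta_p(\eta_0)/2\}$. This set fills at least the fraction $4^{-d}$ of the box $\alpha B_{\eta_0}$. For $z\in Z$, (\ref{taylor}) and (\ref{near}) give
$$\Delta_p(w_p(q,z))\geq(\alpha/8-C\alpha^2)\eta_0^2,$$
with $C$ independent of $\alpha$. We now fix $\alpha$ so that the right side is positive.

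If $\eta>\alpha\eta_0$, take $Z=\beta B_\eta$ with a small constant $\beta\leq1/2$. Since $\theta_p(\eta)/\eta^2\leq\theta_p(\alpha\eta_0)/(\alpha\eta_0)^2\leq\alpha^{-2}$, the last two terms of (\ref{taylor}) are $O(\beta\eta^2)$. So (\ref{deep}) gives $\Delta_p(w_p(q,z))\geq0$.

In both cases the same estimates give the upper bounds in the definition of $R$, once $C_1$ is large. This proves (\ref{many}).

\emph{Step 5: choosing the tiles.} We use a random covering, in the manner of Rogers \cite{Ro}. On the disjoint union of all the regions, consider the measure that has density $1/\vol B_\eta$ on each region of level $\eta$. Its total mass $\mathfrak m$ satisfies
$$\mathfrak m\leq C\sum_\eta\frac{\eta^2}{\vol B_\eta}.$$
Draw $n$ points independently according to the normalized measure. By (\ref{many}), a given $q\in K'$ avoids all the corresponding sets $\Sigma_p(w)\cdot\iota(\frac12B)$ with probability at most $\rme^{-cn/\mathfrak m}$. Take a $c\delta_1$-dense subset of $K'$ with at most $C\delta_1^{-d}$ points. For $n=\lceil C\tau\mathfrak m\rceil$, some outcome covers this subset. Each full tile contains the $c\delta_1$-neighborhood of its half, so $n$ tiles cover $K'$.

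Finally, $\ln(\eta^2/\vol B_\eta)$ is a convex function of $\ln\eta$, and the $O(\tau)$ levels lie in $[c\sqrt{\delta_1},1]$. Evaluating at the two endpoints gives
$$\mathfrak m\leq C\tau\max\Bigl\{\prod_{i=1}^d\frac1{\delta_i},\ \prod_{i=2}^d\frac1{\min\{\delta_i,\sqrt{\delta_1}\}}\Bigr\}\leq C\tau\,\rme^{(\max\{\sigma,\hat\sigma\}+d\kappa)\tau}.$$
The theorem follows from Proposition \ref{tiles} on letting $\kappa\to0$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Lower Bound}

Suppose first that $\hat\sigma\leq\sigma$, which is always the case for $d\leq3$. Then the bound (\ref{main}) equals $\sigma$. By \cite{CK} it is attained by $\dot x=\mathrm{diag}(\lambda_i)x+u$, $|u|\leq1$, with $K=Q$ a small ball about the origin.

For the other case, use coordinates $(x,y)=(x,y_2,\dots,y_d)$ on $\R^d$. The transformations
$$(x,y)\mapsto(x+a+\langle b,y\rangle,\ y+v)$$
form the Heisenberg group $G$ of dimension $2d-1$. The stabilizer $H=\{a=0,\,v=0\}$ of the origin is unipotent, and $G/H=\R^d$. The right invariant vector fields project onto the span of $\partial_x$, $y_i\partial_x$ and $\partial_{y_i}$. Let $f$ be a complete vector field that vanishes at the origin and normalizes this span. Conjugation by the flow of $f$ is a flow of automorphisms of $G$, which preserves $H$ and projects to the flow of $f$. So $f$ is the drift of an induced affine system.

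\begin{theorem}
\label{sharp}
Let $\lambda_1\geq\dots\geq\lambda_d$ be real numbers with $\lambda_1>0$ and $\hat\sigma>\sigma$. On the space $G/H$ above there is an induced affine system with these exponents that satisfies (B) at every point and has the following property. For each $h\in[\sigma,\hat\sigma]$ there is a compact controlled invariant set $Q$ with nonempty interior such that
$$\hout(Q,Q)=h.$$
If $\lambda_2\leq0$, the system also satisfies (A).
\end{theorem}

\begin{proof}
Let $I=\{i;\ \lambda_i<\lambda_1/2\}$, and put $\mu_i=\lambda_1/2-\lambda_i$ for $i\in I$. Consider the system
\begin{equation}
\label{example}
\dot x=\lambda_1x-a-\sum_{i\in I}b_iy_i,\qquad\dot y_i=\lambda_iy_i-v_i\quad(2\leq i\leq d),
\end{equation}
with control $u=(a,b,v)$. Its control vector fields span $\R^d$ everywhere. Put $w=x-1-\frac12\sum_{i\in I}y_i^2$ and $z_i=(b_i-v_i)/(2\mu_i)$. A direct computation gives
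\begin{equation}
\label{square}
\dot w=\lambda_1w+\sum_{i\in I}\mu_i(y_i-z_i)^2+\Pi(u),\qquad\Pi(u):=\lambda_1-a-\sum_{i\in I}\mu_iz_i^2.
\end{equation}
For $y\in[0,1]^{d-1}$, let $p(y)$ be the point over $y$ on the hypersurface $w=0$. Let $u(y)$ be the constant control determined by $v_i=\lambda_iy_i$ for all $i$, $z_i=y_i$ for $i\in I$, and $\Pi=0$. Then $p(y)$ is an equilibrium for $u(y)$.

The function $\Pi$ is concave, has constant Hessian, and satisfies $|\nabla\Pi|\geq1$ and $\Pi(0)>0$. So for small $r$ the convex set $\{\Pi\geq0\}$ contains the ball $\{|u|\leq r\}$ and the closed balls of radius $r$ tangent from inside at the points $u(y)$. Let $\Omega$ be the convex hull of all these balls. It has the interior ball property, $0\in\inner\Omega$, and $\Pi\geq0$ on $\Omega$.

Let $\beta=h/\hat\sigma\in(0,1]$. Choose a compact set $Z\subset[0,1]$ whose covering number at scale $s$ is comparable to $s^{-\beta}$ as $s\to0$: a self-similar Cantor set, or $[0,1]$ if $\beta=1$. Put $K_\beta=p(Z^{d-1})$ and $\hat\lambda_i=\max\{\lambda_i,\lambda_1/2\}$. We claim that
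\begin{equation}
\label{claim}
\hout(K_\beta,Q)=\beta\hat\sigma\quad\mbox{ for every compact }Q\supset K_\beta.
\end{equation}

Suppose that one control keeps both $p(y)$ and $p(y')$ in $N_\varepsilon(Q)$ up to time $\tau\geq1$. Along both solutions $w(0)=0$ and $w(\tau)\leq C$. So (\ref{square}) yields, for $i\in I$,
$$\int_0^1(y_i(t)-z_i(t))^2dt+\int_0^1(y_i'(t)-z_i(t))^2dt\leq C\rme^{-\lambda_1\tau}.$$
Since $y_i(t)-y_i'(t)=\rme^{\lambda_it}(y_i-y_i')$, we get $|y_i-y_i'|\leq C\rme^{-\lambda_1\tau/2}$ for $i\in I$. For the other indices, boundedness at time $\tau$ gives $|y_i-y_i'|\leq C\rme^{-\lambda_i\tau}$. Hence the values of $y$ served by one control lie in a box with sides $C\rme^{-\hat\lambda_i\tau}$, and at least $c\rme^{\beta\hat\sigma\tau}$ controls are needed.

Conversely, apply the control $u(y')$ to $p(y)$. Then $y_i(t)-y_i'=\rme^{\lambda_it}(y_i-y_i')$, and by (\ref{square})
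$$0\leq w(t)=\rme^{\lambda_1t}\sum_{i\in I}\mu_i(y_i-y_i')^2\int_0^t\rme^{-2\mu_is}ds\leq\frac12\rme^{\lambda_1t}\sum_{i\in I}(y_i-y_i')^2.$$
If $|y_i-y_i'|\leq c\rme^{-\hat\lambda_i\tau}$ for all $i$, the solution stays $\varepsilon$-close to $p(y')$ up to time $\tau$. So $C\rme^{\beta\hat\sigma\tau}$ controls suffice, and (\ref{claim}) is proved.

Finally, let $K_0$ be a small closed ball about the origin. Each of its points is an equilibrium for a constant control in $\Omega$ with $b=0$. Under such a control, differences of solutions evolve by $\mathrm{diag}(\rme^{\lambda_it})$, so $\hout(K_0,Q)\leq\sigma$ for $Q\supset K_0$. The set $Q=K_0\cup K_\beta$ is therefore controlled invariant and has entropy $\beta\hat\sigma=h$.
\end{proof}

The excess over $\sigma$ also occurs on sets determined by the system itself. Recall that a {\bf control set} $D$ is a maximal set in which each point can be kept forever and can be steered arbitrarily close to each other point. We use the following case of \cite[Theorem 4.3]{Ka2} (see also \cite[Theorem 3.3]{DK}). Suppose that $D$ is relatively compact and that $\inner D$ contains an equilibrium, for a control in $\inner\Omega$, with controllable linearization. Then for every compact $K\subset D$ the strict invariance entropy of $(K,D)$, and hence $\hout(K,\cl D)$, is at most the sum of the positive Lyapunov exponents of the equilibrium.

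\begin{corollary}
\label{controlset}
Let $d\geq4$, $\lambda_1=1$ and $\lambda_2=\dots=\lambda_d=-1$. The system of Theorem \ref{sharp} has a bounded control set $D$ with nonempty interior such that $\hout(K,\cl D)\leq1$ for every compact $K\subset D$, whereas
$$\hout(\cl D,\cl D)=\frac{d-1}2.$$
\end{corollary}

\begin{proof}
Each constant control $u$ has a unique equilibrium, which depends continuously on $u$. If $u\in\inner\Omega$, the available velocities at the equilibrium form a neighborhood of zero, so any two nearby points can be joined by a trajectory. Since $\inner\Omega$ is connected, all these equilibria lie in the interior of one control set $D$. In particular $0\in\inner D$ and $K_1=p([0,1]^{d-1})\subset\cl D$.

By (\ref{example}), $y$ is bounded on the trajectories from the origin, hence on $D$ and on all trajectories from $D$. If $|x|$ is large at the start of such a trajectory, it increases forever and the origin cannot be approached. So $D$ is bounded. Its closure is controlled invariant, because $\UC$ is weak$^*$ compact and solutions depend continuously on $(p,u)$. Kawan's bound at the origin gives the first assertion. The second follows from (\ref{claim}) and Theorem \ref{one}.
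\end{proof}

\begin{remark}
The bound $\sigma$ can fail with a single input, however large the control range is. On $\R\times\R^4$ consider
$$\dot x=x+y_2^2,\quad\dot y_2=-y_2+y_3+u,\quad\dot y_3=-y_3+y_4,$$
$$\dot y_4=-y_4+y_5,\quad\dot y_5=-y_5+\tfrac12y_2,$$
where $\Omega$ is any compact interval containing $[-1,1]$. This is a strongly accessible induced system on the Heisenberg space above, with one positive exponent and $\sigma=1$. The three-dimensional ball $Q=\{x=y_2=0,\ |y|\leq1\}$ is invariant under the feedback $u=-y_3$. A solution that starts in $Q$ and stays in $N_\varepsilon(Q)$ up to time $\tau\geq1$ satisfies $\int_0^1y_2^2\,dt\leq C\rme^{-\tau}$. The linear system for $y$ is observable from $y_2$, so two points of $Q$ served by one control are within $C\rme^{-\tau/2}$ of each other. Hence $\hout(Q,Q)\geq3/2$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BI} E. M. Bronshtein and L. D. Ivanov, \emph{The approximation of convex sets by polyhedra}, Siberian Math. J. 16 (1975).

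\bibitem{CF} P. Cannarsa and H. Frankowska, \emph{Interior sphere property of attainable sets and time optimal control problems}, ESAIM Control Optim. Calc. Var. 12 (2006).

\bibitem{CCS} F. Colonius, J. A. N. Cossich and A. J. Santana, \emph{Outer invariance entropy for discrete-time linear systems on Lie groups}, arXiv:2008.03219.

\bibitem{CK} F. Colonius and C. Kawan, \emph{Invariance entropy for control systems}, SIAM J. Control Optim. 48 (2009).

\bibitem{CKl} F. Colonius and W. Kliemann, \emph{The Dynamics of Control}, Birkh\"auser, Boston, 2000.

\bibitem{DS1} A. Da Silva, \emph{Outer invariance entropy for linear systems on Lie groups}, SIAM J. Control Optim. 52 (2014).

\bibitem{DS2} A. Da Silva, \emph{Affine systems on Lie groups and outer invariance entropy}, arXiv:1508.05125.

\bibitem{DK} A. Da Silva and C. Kawan, \emph{Invariance entropy of hyperbolic control sets}, Discrete Contin. Dyn. Syst. 36 (2016); arXiv:1408.2416.

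\bibitem{Du} R. M. Dudley, \emph{Metric entropy of some classes of sets with differentiable boundaries}, J. Approx. Theory 10 (1974).

\bibitem{Jo} Ph. Jouan, \emph{Equivalence of control systems with linear systems on Lie groups and homogeneous spaces}, ESAIM Control Optim. Calc. Var. 16 (2010).

\bibitem{Ka1} C. Kawan, \emph{Upper and lower estimates for invariance entropy}, Discrete Contin. Dyn. Syst. 30 (2011).

\bibitem{Ka2} C. Kawan, \emph{Invariance entropy of control sets}, SIAM J. Control Optim. 49 (2011).

\bibitem{Ro} C. A. Rogers, \emph{A note on coverings}, Mathematika 4 (1957).

\bibitem{SJ} H. J. Sussmann and V. Jurdjevic, \emph{Controllability of nonlinear systems}, J. Differential Equations 12 (1972).

\bibitem{Yao} S. Yao, \emph{Invariance entropy in the dust}, arXiv:2607.02279.

\end{thebibliography}

\end{document}
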